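\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\prf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{Chaotic shift of the global minimum under a transformation of the matrix\\ in the binary optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binary minimization of the quadratic functional built on a Sherrington-Kirkpatrick matrix $T$ is considered. Karandashev and Kryzhanovsky proposed to search first on the surface built on a power of $T$, expecting the deep minima to stay almost in place. We prove that in high dimension the deep minima of the two surfaces are as far apart as possible. For every polynomial $f$ of degree at least two, and for a wide class of continuous functions, all near-optimal configurations of $f(T)$ are asymptotically orthogonal to all near-optimal configurations of $T$. Moreover, at every temperature the Gibbs measure of the transformed surface gives exponentially small weight to the configurations correlated with any given deep minimum of the original one. Thus the ground state is chaotic under perturbations that contain no noise and preserve every eigenvector of the matrix.
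\end{abstract}

\maketitle

\section{Introduction}

A common way to attack a hard discrete problem is to replace its energy surface by a more convenient one, to optimize there, and to correct the result on the true surface. Such a method is justified if the two surfaces have their deep minima in nearly the same places. The goal of this paper is to decide whether this is so when the matrix of a random quadratic functional is replaced by a function of that matrix.

The question comes from Karandashev and Kryzhanovsky \cite{KK}. They replaced the $N\times N$ matrix $T$ by $(1-z)T+zT^k$, descended the new surface, and then descended the original one. For $N$ of order a hundred this raised the probability of finding the global minimum considerably. Their explanation was that the deep minima become deeper and move only a little: for $T^2$ they estimated the shift by $0.026N$ spins. The idea is natural, because an odd power of $T$ has the same eigenvectors as $T$, in the same order. On the sphere the minimum does not move at all.

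Spin glasses, however, can react chaotically to small changes \cite{BM}. For the Sherrington-Kirkpatrick (SK) model \cite{SK}, chaos under independent noise in the couplings was proved by Chatterjee \cite{Cha} at positive temperature and by Chen, Handschy and Lerman \cite{CHL} for ground states. Chaos in temperature was recently proved by Aronow and Lopatto \cite{AL}. In these results the two energies are jointly Gaussian. The functional built on $f(T)$ is not Gaussian, and it is a deterministic function of the original one. It is essentially an orthogonally invariant spin glass \cite{MPR}. A formula for the free energy of such models has recently appeared \cite{OAIorth}, but we know of no result on the mutual position of the minima of $T$ and $f(T)$.

We show that the transformation is completely chaotic. For any $k\ge2$ and any fixed $z>0$, however small, the global minima of the two surfaces differ in $N/2+o(N)$ spins. The same holds for all near-optimal configurations, and for equilibrium samples of the transformed surface at any temperature.

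The proof does not solve the transformed model. Deep minima of $T$ can be reached from the center of the cube by a continuous random descent \cite{SubagAlg,Mon,EMS,JSS}. If one deep minimum of $T$ were correlated with a deep state of $f(T)$, then all of them would be, and averages of these states would follow the descent. Optimality forces the increments of the averages to satisfy a linear equation. We show that the solutions of this equation are orthogonal to the steps of the descent, which is a contradiction. The only recent input is the full support of the zero-temperature Parisi order parameter, proved in the preprint \cite{Chen}, which builds on \cite{Lop}, and also in \cite{OAIfull}.

Section II states the theorem, and Section III collects the basic relations. Section IV studies the descent over the original surface, and Section V the deep states of the transformed one. The theorem is proved in Section VI and discussed in Section VII. A lemma on martingales is proved in the Appendix.

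\section{The original and the transformed surfaces}

Let $T$ be a symmetric matrix with zero diagonal whose elements $T_{ij}$, $i<j$, are independent centered Gaussian variables of variance $1/N$. For $y,y'\in\mathbb C^N$ we write
\[
\langle y,y'\rangle=\frac1N\sum_i y_i^*y_i',\qquad \|y\|_2^2=\langle y,y\rangle,\qquad [y]=\frac1N\sum_i y_i .
\]
A vector is identified with the diagonal matrix it defines, and $\one=(1,\dots,1)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The two surfaces on the configurations $S\in\{-1,1\}^N$ are
\begin{equation}
E_1(S)=-\tfrac12\langle S,TS\rangle,\qquad E_f(S)=-\tfrac12\langle S,f(T)S\rangle .
\end{equation}
Zeroing the diagonal of $f(T)$, as is done in \cite{KK}, only adds a constant to $E_f$. The Hamming distance between $S$ and $S'$ is $N(1-\langle S,S'\rangle)/2$. The Gibbs measure $G_\Theta$ of the transformed surface at temperature $\Theta>0$ is proportional to $\exp(-NE_f/\Theta)$.

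Throughout, $f:\mathbb R\to\mathbb R$ is continuous, and its restriction to $[-2,2]$
\begin{itemize}
\item[(A)] takes each value on a set of measure zero;
\item[(B)] is not fractional-linear, that is, not of the form $(c_1\lambda+c_2)/(c_3\lambda+c_4)$.
\end{itemize}
Every polynomial of degree at least two satisfies both conditions. We call $S$ \emph{$\varepsilon$-deep} if $E_1(S)\le\min E_1+\varepsilon$. A property of $T$ holds \emph{typically} if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

\stm{Theorem}{For every $q>0$ there is $c=c(f,q)>0$ such that typically every $c$-deep configuration $S$ has the following two properties.

(i) $|\langle S,S'\rangle|<q$ for every $S'$ with $E_f(S')\le\min E_f+c$.

(ii) $G_\Theta\{S':|\langle S,S'\rangle|\ge q\}\le e^{-cN}$ for every $\Theta>0$.}

To treat both parts together we work with probability measures $\mu$ on configurations. Let $v(\mu)$ be the mean of $\mu$, and let $\Cov\mu$ be its covariance matrix divided by $N$, so that $\Tr\Cov\mu\le1$. With $\Ent$ the Shannon entropy, put for $\Theta\ge0$
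\begin{equation}
\mathcal F_\Theta(\mu)=\int E_f\,d\mu-\frac{\Theta}{N}\Ent\mu,\qquad
\delta_\Theta(\mu)=\mathcal F_\Theta(\mu)-\min\mathcal F_\Theta .
\end{equation}
The excess free energy $\delta_\Theta$ is convex in $\mu$. For $\Theta>0$ it equals $\Theta/N$ times the relative entropy of $\mu$ with respect to $G_\Theta$. We call $\mu$ a \emph{$\theta$-state} at temperature $\Theta$ if $\delta_\Theta(\mu)\le\theta$ and $\|\Cov\mu\|\le\theta$.

\stm{Proposition}{For all $q,\Theta_0>0$ there is $c>0$ such that typically $\langle S,v(\mu)\rangle<q$ for every $c$-deep $S$ and every $c$-state $\mu$ at any temperature $\Theta\in[0,\Theta_0]$.}

The theorem is deduced from this at the end of Section VI. We now fix $q$ and $\Theta_0$ and put $F=f+C_0$, where $C_0$ is so large that
\begin{equation}\label{F}
F\ge1\ \text{ on }[-3,3],\qquad C_0q-\max_{[-3,3]}|f|\ge2 .
\end{equation}
The maximum of $F$ on $[-3,3]$ is denoted by $F_+$.

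\section{Basic relations}

\subsection{Concentration}

Typically $\|T\|\le3$, and on this convex set polynomials of $T$ are Lipschitz in both matrix norms, with constants independent of $N$. A Gaussian measure keeps its concentration when it is conditioned on a convex set \cite{Led,Caf}. Thus, if $\mathcal K$ is convex and has positive probability, and $\Psi$ is $\Lambda$-Lipschitz on $\mathcal K$ in the Frobenius norm, then
\begin{equation}\label{conc}
\Pr\bigl\{|\Psi-\E(\Psi|\mathcal K)|>r\ \big|\ \mathcal K\bigr\}\le2e^{-Nr^2/(4\Lambda^2)} .
\end{equation}
It follows that a Lipschitz observable cannot tell deep configurations apart. Log-concavity of the disorder given a configuration is also used, at positive temperature, in \cite{AL2}.

\stm{Lemma 1}{For all $r,\Lambda>0$ there is $\varepsilon>0$ with the following property. Take at most $N^2$ functions $\Psi(T,S)$ that are $\Lambda$-Lipschitz in the Frobenius norm on $\{\|T\|\le3\}$ and satisfy $\Psi(T,S)=\Psi(STS,\one)$. Then typically each of them varies by at most $r$ over the $\varepsilon$-deep configurations.}

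\prf Let $\mathcal K$ be the set of matrices with $\|T\|\le3$ for which $\one$ is $\varepsilon$-deep. It is convex. Put $\alpha=\sqrt\varepsilon<1/2$ and add $\alpha/N$ to all off-diagonal elements of a matrix $T\in\mathcal K$. A global minimum $S$ of the new matrix satisfies $\frac\alpha2(1-[S]^2)\le\varepsilon$. Hence the new matrix belongs to the set $\mathcal K'$ of matrices having a global minimum within $\alpha N$ spins of $\one$.

By symmetry each configuration is a global minimum with probability $2^{1-N}$. So $\Pr\mathcal K'\le2^{1-N}e^{NH(\alpha)}$, where $H$ is the binary entropy. In standard Gaussian coordinates our shift has squared length at most $\alpha^2N/2$. H\"older's inequality for its likelihood ratio, with exponent $1/\alpha$, gives
\[
\Pr\mathcal K\le(\Pr\mathcal K')^{1-\alpha}e^{\alpha N/4}\le2^{1-N}e^{N(H(\alpha)+\alpha)} .
\]
The matrices $STS$ and $T$ have the same law. Apply (\ref{conc}) and sum over $S$ and $\Psi$. The probability that $\|T\|\le3$ and $|\Psi(T,S)-\E(\Psi(\cdot,\one)|\mathcal K)|>r/2$ for some $\Psi$ and some $\varepsilon$-deep $S$ is at most
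\[
4N^2\exp\bigl\{N\bigl(H(\alpha)+\alpha-r^2/(16\Lambda^2)\bigr)\bigr\}.
\]
The exponent is negative for small $\alpha$. \eop

We also need a standard way of making a covariance small.

\stm{Lemma 2}{Let $y$ be a random vector in the unit ball of a Euclidean space, and let $\theta>0$. There is a change of measure, with density at most $2^{4/\theta^2}$, after which the covariance operator of $y$ has norm at most $\theta$.}

\prf Suppose that $y_e=\langle e,y\rangle$ has variance greater than $\theta$ for some unit vector $e$. Write the measure as the average of two probability measures, carried by the two sides of a median $m$ of $y_e$. Their means along $e$ differ by $2\E|y_e-m|\ge\E(y_e-m)^2>\theta$. For one of them the squared norm of the mean therefore exceeds its former value by more than $\theta^2/4$. Pass to that measure and repeat. The process stops after at most $4/\theta^2$ steps. \eop

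\subsection{The depth of the global minimum}

For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let $\Phi$ solve
\[
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=|x| .
\]
Let $e_*$ be the minimum of $\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$ over $\gamma$. The Parisi formula \cite{AC} states that $\E\min E_1\to-e_*$. By concentration, for each $r>0$ typically $|\min E_1+e_*|\le r$.

Take the minimizing $\gamma$ and a Brownian motion $B$. Let $dX_t=\gamma(t)\Phi_x(t,X_t)\,dt+dB_t$ with $X_0=0$, and put $U_t=\Phi_{xx}(t,X_t)$. The process $U$ is positive, bounded and continuous on each interval $[0,1-\eta]$, and $\Phi_x(t,X_t)=\int_0^tU\,dB$ lies in $[-1,1]$ (Lemmas 3.1 and 3.3 of \cite{Chen}, and It\^o's formula). The measure $d\gamma$ has support $[0,1)$, and consequently $\E\Phi_x(t,X_t)^2=t$ for all $t<1$ (Theorem 1.3 and Proposition 3.2 of \cite{Chen}). This gives
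\begin{equation}\label{parisi}
\E U_t^2=1,\qquad\int_0^1U_t\,dB_t=\pm1\ \text{ a.s.},\qquad\int_0^1\E U_t\,dt=e_* .
\end{equation}
The last identity is from \cite{EMS}; see also Eq.~(4.4) of \cite{HCKO}. Finally, $\E U_t<1$ for $0<t<1$. Otherwise $U_t=1$ a.s., which is impossible because $X_t$ has a positive density and $\Phi_x$ is bounded.

\subsection{Words in $T$ and diagonal matrices}

Consider the Hilbert space $\bigoplus_{k\ge1}(\mathbb C^N)^{\otimes k}$, with the normalized inner product in each factor. Let diagonal matrices act on the first factor, and put $\ell y=\one\otimes y$ and $\hat T=\ell+\ell^*$. The adjoint $\ell^*$ annihilates tensors of length one, and
\begin{equation}\label{ell}
\ell^*a\ell=[a]\qquad\text{for every diagonal }a .
\end{equation}
For every word $R$ and every $r>0$, typically
\begin{equation}\label{free}
\bigl|N^{-1}\Tr R(T,a_1,\dots,a_k)-\langle\one,R(\hat T,a_1,\dots,a_k)\one\rangle\bigr|\le r
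\end{equation}
simultaneously for all diagonal $a_j$ of norm at most one. This is a uniform form of Voiculescu's asymptotic freeness \cite{Voi}. Indeed, by Wick's formula the expected trace is a sum over noncrossing pairings, up to a uniform error $O(1/N)$, and (\ref{ell}) produces the same sum. On $\{\|T\|\le3\}$ the normalized trace is $O(N^{-1/2})$-Lipschitz. So by (\ref{conc}) a fixed deviation has conditional probability $e^{-cN^2}$, while a net for the $a_j$ has only $e^{O(N)}$ points.

\section{Descent over the original surface}

In this section we fix a deterministic sequence of matrices with $N\to\infty$, $\|T\|\le3$ and $\min E_1\to-e_*$, along which each inequality (\ref{free}) eventually holds. Probabilities refer only to independent standard Gaussian vectors in $\mathbb R^N$, which we call seeds. The descent is a variant of the algorithms of \cite{Mon,EMS} with a fresh seed at each step, as in \cite{JSS}. We construct it in full because we need more than its final energy.

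\subsection{A single step}

Let $u\in\mathbb R^N$ satisfy $\|u\|_2=1$. Let $\mathcal H_u$ be the Hilbert space spanned by the infinite tensors $a_1\otimes\dots\otimes a_k\otimes u\otimes u\otimes\cdots$. Diagonal matrices, $\ell$ and $\hat T$ act on it as above, and (\ref{ell}) holds. The unit vectors $x=u\otimes u\otimes\cdots$ and $\xi=\ell x$ satisfy
\begin{equation}\label{x}
x=u\xi,\qquad\hat Tx=\xi+[u]x .
\end{equation}
For $y\in\mathcal H_u$ define numbers $\Gamma_i(y)\ge0$ by $\langle y,ay\rangle=N^{-1}\sum_ia_i\Gamma_i(y)$. In particular $\Gamma_i(\xi)=1$.

Define matrices $\mathcal B_{-1}=0$, $\mathcal B_0=1$, and
\[
\mathcal B_{k+1}=Tu\mathcal B_k-[u]\,u\mathcal B_{k-1},\qquad\mathcal B(u)=n^{-1/2}\sum_{k=0}^{n-1}\mathcal B_k .
\]
If $T$ is replaced by $\hat T$, induction gives $\mathcal B_k\one=\one\otimes u^{\otimes k}$. A word $W$ in $\ell$, $\ell^*$ and diagonal matrices changes the length of a tensor by a fixed number $d$, and it touches a bounded number of leading factors. Hence for large $k$ the vector $W(\one\otimes u^{\otimes k})$ has inner product $\langle\xi,W\xi\rangle$ with $\one\otimes u^{\otimes(k+d)}$, and it is orthogonal to the other terms of the sum. Therefore
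\begin{equation}\label{boundary}
\langle\mathcal B\one,W\mathcal B\one\rangle=\langle\xi,W\xi\rangle+O(1/n).
\end{equation}

Let $R$ be a real noncommutative polynomial, $D\in[0,1]^N$, and $g$ a seed. Put
\[
y=R(T,u,D)\mathcal B(u)g,\qquad\Gamma_i=\Gamma_i\bigl(R(\hat T,u,D)\xi\bigr).
\]
We have $\sum_ia_i\E y_i^2=\Tr(\mathcal B^*R^*aR\mathcal B)$. Apply (\ref{free}) and (\ref{boundary}) with $a_i$ equal to the sign of $\E y_i^2-\Gamma_i$. By a diagonal argument we can choose $n=n_N\to\infty$, with $n_N\le\log\log N$, so that
\[
\frac1N\sum_i|\E y_i^2-\Gamma_i|\to0
\]
for every $R$, uniformly in $D$ and in $u$ with $\|u\|_\infty$ below any fixed bound. For such $u$ we also have $\|\mathcal B(u)\|\le N^{o(1)}$.

Let $\psi_i:\mathbb R\to\mathbb R$ have uniformly Lipschitz derivatives, with $N^{-1}\sum_i\psi_i'(0)^2$ bounded, and let $Z$ be a standard Gaussian variable. Then, with the same uniformity,
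\begin{equation}\label{step}
\frac1N\sum_i\Bigl(\psi_i(y_i)-\E\psi_i\bigl(\sqrt{\Gamma_i}\,Z\bigr)\Bigr)\to0\quad\text{in probability}.
\end{equation}
The mean tends to zero because $\E\psi_i(\sqrt\Gamma Z)$ is Lipschitz in $\Gamma$. The variance is at most $N^{-1+o(1)}$ by the Gaussian Poincar\'e inequality.

\subsection{The whole descent}

Let $L$ be a power of two, and put $Z_l=\sqrt L\,(B_{(l+1)/L}-B_{l/L})$ for $0\le l<L$. Take the conditional expectation of $U_{l/L}$ given $Z_0,\dots,Z_{l-1}$. Approximate it within $1/L$ in mean square by a positive continuous function with the same upper bound. Normalize this function to have second moment one, and call the result $\varphi_l(Z_0,\dots,Z_{l-1})$.

For $l/L\le1-\eta$ the functions $\varphi_l$ are bounded uniformly in $L$, and $\varphi_l-U_{l/L}\to0$ uniformly in mean square. For the remaining $l$ both variables have second moment one. So (\ref{parisi}) gives, as $L\to\infty$,
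\begin{equation}\label{phi}
\E\Bigl(\Bigl|L^{-1/2}\sum_l\varphi_lZ_l\Bigr|-1\Bigr)^2\to0,\qquad\frac1L\sum_l\E\varphi_l\to e_* .
\end{equation}

The descent uses seeds $g_0,\dots,g_{L-1}$ and starts at $m_0=0$:
\begin{equation}\label{descent}
u_l=\frac{\varphi_l(z_0,\dots,z_{l-1})}{\|\varphi_l(z_0,\dots,z_{l-1})\|_2},\qquad z_l=\mathcal B(u_l)g_l,\qquad m_{(l+1)/L}=m_{l/L}+L^{-1/2}u_lz_l .
\end{equation}
Here $\varphi_l$ acts on each coordinate, and we set $u_l=\one$ if the denominator is less than $1/2$. The output is the configuration $S=\operatorname{sgn}m_1$. For fixed $L$, the quantities $\E\|m_t\|_2^2$ are bounded as $N\to\infty$.

Call $u$ \emph{$A$-admissible} if $0\le u_i\le A$, $\|u\|_2=1$ and $[u]\le1-1/A$. In the next lemma $o(1)$ means convergence to zero in probability as $N\to\infty$ with $L$ fixed.

\stm{Lemma 3}{There are numbers $\varepsilon_L\to0$ such that, with probability tending to one, $S$ is $\varepsilon_L$-deep and $\|S-m_1\|_2\le\varepsilon_L$.

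Let $t<t'$ be multiples of $1/L$, and put $\Delta m=m_{t'}-m_t$. Let $D\in[0,1]^N$ and a vector $w$ with $\|w\|_2\le F_+$ be functions of the seeds $g_l$, $l<tL$. Then
\begin{equation}\label{inc1}
\langle\Delta m,w\rangle=o(1),\qquad\|\Delta m\|_2^2=t'-t+o(1).
\end{equation}
For each $\eta>0$ there is $A_\eta$ such that the following holds when $[t,t']\subset[\eta,1-\eta]$ and $L$ is large enough in terms of $\eta$. For every real polynomial $R$ and every $h>0$, the vector $y=R(T,D)\Delta m$ satisfies
\begin{gather}
\|y\|_2^2\le(t'-t)\sup_u\|R(\hat T,D)x\|_2^2+o(1),\label{inc2}\\
\frac1N\sum_i\bigl(|y_i|-h\sqrt{t'-t}\bigr)_+^2\le\frac{C^2(t'-t)}{h^2}+o(1).\label{inc3}
\end{gather}
The supremum is over $A_\eta$-admissible $u$, and $C$ depends only on $R$ and $\eta$.}

\prf We use (\ref{step}) at each step, conditionally on the earlier seeds. Since $\Gamma_i(\xi)=1$, induction on $l$ shows that the empirical law of the coordinates of $(z_0,\dots,z_{L-1})$ tends to the law of $(Z_0,\dots,Z_{L-1})$, together with its second moments. In particular the denominators in (\ref{descent}) tend to one and $[u_l]\to\E\varphi_l$. By (\ref{x}) and (\ref{step}),
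\[
\|Tu_lz_l-z_l-[u_l]u_lz_l\|_2=o(1).
\]
Hence $\langle m_1,Tm_1\rangle\to\frac2L\sum_l\E\varphi_l$. The first assertion now follows from (\ref{phi}) and $\|T\|\le3$.

The continuous function $\E U_t$ is less than one on $[\eta,1-\eta]$. So for a suitable $A_\eta$ and large $L$, all $u_l$ with $l/L$ in this interval are $A_\eta$-admissible with probability tending to one. Linear and quadratic functions $\psi_i$ in (\ref{step}) give (\ref{inc1}) and (\ref{inc2}).

A word in $\ell,\ell^*,D$ sends $x$ to an elementary tensor whose factors are bounded in the maximum norm. Hence $\Gamma_i(R(\hat T,D)x)\le C_1(R,\eta)$ for all $i$. The function $(|\cdot|-h\sqrt{t'-t})_+^2$ is convex and has a Lipschitz derivative, and so do its Gaussian averages. Replace the steps in $y_i$ by independent Gaussian variables of variance $C_1/L$, one at a time from the last to the first, and average over them. By (\ref{step}) and convexity, this can only increase the left side of (\ref{inc3}), up to $o(1)$. What remains is $(t'-t)\E(\sqrt{C_1}|Z|-h)_+^2\le3C_1^2(t'-t)/h^2$. \eop

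By polynomial approximation on $[-3,3]$, inequality (\ref{inc2}) also holds when $R$ contains continuous functions of $T$.

\subsection{A step seen from the transformed matrix}

The next lemma says that the direction $x$ of a step is orthogonal to the kernel of $D-F(\hat T)^{-1}$, uniformly over all diagonal $D$. It is the only place where (A) and (B) are used.

\stm{Lemma 4}{For all $A>1$ and $r>0$ there is a real noncommutative polynomial $Q$ such that, for all $N$, all $A$-admissible $u$ and all $D\in[0,1]^N$,
\[
\|x-J\,Q(\hat T,D)x\|_2\le r,\qquad\text{where }J=D-F(\hat T)^{-1}.
\]}

\prf Constants below depend only on $A$ and $F$. Let $\rho$ be the semicircle law on $[-2,2]$. For a continuous function $b$ on this interval we write $b$ for $b(\hat T)$, $[b]=\int b\,d\rho$, and $\|b\|_2^2=[|b|^2]$. The letter $a$ denotes diagonal matrices.

The projections $P=\ell\ell^*$ and $P'=1-P$ satisfy
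\[
PaP=[a]P,\qquad P'bP'=[b]P' .
\]
The first relation is (\ref{ell}). The second holds because on the chain $y,\ell y,\ell^2y,\dots$ with $\ell^*y=0$, the operator $\hat T$ is the adjacency matrix of a half-line. If $[a]=[b]=0$, it follows that
\begin{equation}\label{block}
PaP=P'bP'=0,\qquad\|aP\|=\|Pa\|=\|a\|_2,\qquad\|bP'\|=\|P'b\|=\|b\|_2 .
\end{equation}
Put $\chi=[u]$, $a_1=(u-\chi)/\sqrt{1-\chi^2}$ and $\zeta=a_1\xi$. Then $P\xi=\xi$ and $P'\zeta=\zeta$. By (\ref{x}), $(1-\chi\hat T+\chi^2)x=\sqrt{1-\chi^2}\,\zeta$, so that
\[
x=b_0\zeta,\qquad\xi=b_1\zeta,\qquad b_0(\lambda)=\frac{\sqrt{1-\chi^2}}{1-\chi\lambda+\chi^2},\qquad b_1(\lambda)=(\lambda-\chi)b_0(\lambda).
\]
The functions $a_1,b_0,b_1$ are bounded by a constant. Both $a_1$ and $b_1$ have mean zero and norm one, and $b_1$ is fractional-linear and nonconstant.

\emph{Factorization of the resolvent.} Let $\tau>0$. The subordination theorem for free convolution \cite{Bia,BB}, applied to the laws of $D$ and $-1/F$, provides numbers $\omega_1,\omega_2$ with imaginary parts at least $\tau$ such that
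\[
\Bigl[\frac1{\omega_1-D}\Bigr]=\Bigl[\frac1{\omega_2+1/F}\Bigr]=\frac1{\omega_1+\omega_2-i\tau}=:\mathcal G .
\]
Define $a$ and $b$, both of mean zero, by $(\omega_1-D)^{-1}=\mathcal G(1+a)$ and $(\omega_2+1/F)^{-1}=\mathcal G(1+b)$. Since $i\tau-J=(\omega_1-D)+(\omega_2+1/F)-1/\mathcal G$, we obtain a factorization familiar in free probability \cite{Leh}:
\begin{equation}\label{factor}
(i\tau-J)^{-1}=\mathcal G\,(1+b)(1-ab)^{-1}(1+a).
\end{equation}
Taking imaginary parts in the definition of $\mathcal G$ gives
\[
\|a\|_2^2=\frac{\operatorname{Im}\omega_2-\tau}{\operatorname{Im}\omega_1},\qquad\|b\|_2^2=\frac{\operatorname{Im}\omega_1-\tau}{\operatorname{Im}\omega_2},\qquad\text{so that}\quad\|a\|_2\|b\|_2<1 .
\]

\emph{A strict Cauchy--Schwarz inequality.} Put $\kappa=[aa_1][bb_1]$. We claim that $|\kappa|\le1-c$ for a constant $c>0$. We have $|\kappa|\le|[bb_1]|/\|b\|_2$. If the claim fails, there is a sequence of parameters along which $\chi$ converges and suitable multiples of $b$ converge to the limiting $b_1$ in $L^2(\rho)$. Along a subsequence they converge on a set of full measure.

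Each $b$ is a nonconstant fractional-linear function of $F$, and $b_1$ is a nonconstant fractional-linear function of $\lambda$. Such functions are injective and preserve cross-ratios. Hence $F$ is injective on the set of convergence and preserves the cross-ratio of any four of its points. Fixing three points, we see that $F$ is fractional-linear on this set, and by continuity on $[-2,2]$. This contradicts (B).

\emph{The matrix element at $x$.} Put $y_0=(1+a)x$, $y_1=(1+b^*)x$ and $y=(1-ab)^{-1}y_0$. Since $x=u\xi=b_0\zeta$, we have $Py_0=\alpha\xi$ and $P'y_1=\beta\zeta$ for numbers $\alpha,\beta$ with
\[
|\alpha|\le\|y_0\|_2\le C(1+\|a\|_2),\qquad|\beta|\le\|y_1\|_2\le C(1+\|b\|_2).
\]
From (\ref{block}) and the relations $\zeta=a_1\xi$, $\xi=b_1\zeta$ we get
\[
PabP'=0,\qquad\|PabP\|<1,\qquad Pab\,\xi=\kappa\xi,\qquad P'(ab)^*\zeta=\kappa^*\zeta .
\]
Apply $P$ to the equation $(1-ab)y=y_0$, and also take the inner product of this equation with $\zeta$. The results are
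\[
Py=\frac{\alpha\,\xi}{1-\kappa},\qquad(1-\kappa)\langle\zeta,y\rangle=\langle\zeta,y_0\rangle+\frac{\alpha\langle\zeta,ab\,\xi\rangle}{1-\kappa}.
\]
Here $|\langle\zeta,ab\,\xi\rangle|\le\|aa_1\|_2\|bb_1\|_2\le C$. Since $\langle y_1,y\rangle=\langle y_1,Py\rangle+\beta^*\langle\zeta,y\rangle$ and $\|a\|_2\|b\|_2<1$, formula (\ref{factor}) yields
\begin{equation}\label{res}
|\langle x,(i\tau-J)^{-1}x\rangle|\le C|\mathcal G|\,(1+\|a\|_2+\|b\|_2).
\end{equation}

\emph{The limit $\tau\to0$.} By (A) the law of $1/F$ under $\rho$ has no atoms. Therefore
\[
\vartheta(\tau)=\sup_{s\in\mathbb R}\int\frac{\tau^2\,d\rho}{(s+1/F)^2+\tau^2}\to0 .
\]
We have $|\mathcal G|^2(1+\|b\|_2^2)\le\vartheta/\tau^2$, and then $|\mathcal G|^2(1+\|a\|_2^2)=|\operatorname{Im}\mathcal G|/\operatorname{Im}\omega_1\le\sqrt\vartheta/\tau^2$. By (\ref{res}) and the spectral theorem,
\[
\|x-J^2(J^2+\tau^2)^{-1}x\|_2^2\le\tau\,|\langle x,(i\tau-J)^{-1}x\rangle|\le C\vartheta(\tau)^{1/4}.
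\]
Fix a small $\tau$. By the Weierstrass theorem, $J(J^2+\tau^2)^{-1}$ is approximated in norm by real polynomials in $\hat T$ and $D$, uniformly in $N,u,D$. Take such a polynomial for $Q$. \eop

\section{Deep states of the transformed surface}

\subsection{One correlated pair produces many}

\stm{Lemma 5}{For every $\theta>0$ there is $\varepsilon>0$ such that typically the following holds at every temperature $\Theta\le\Theta_0$. Suppose that $\langle S,F(T)v(\mu)\rangle\ge2$ for some $\varepsilon$-deep $S$ and some $\varepsilon$-state $\mu$. Then for every $\varepsilon$-deep $S'$ there is a $\theta$-state $\mu'$ with $\langle S',F(T)v(\mu')\rangle\ge1$.}

\prf Consider
\[
\Psi_\Theta(T,S)=\max\Bigl\{\langle S,F(T)v(\mu)\rangle-\frac{F_+}{\theta}\,\delta_\Theta(\mu):\ \|\Cov\mu\|\le\theta\Bigr\}.
\]
Replace $f$ by a polynomial close to it on $[-3,3]$, and round $\Theta$ to a multiple of $1/N$. For large $N$ this changes $\Psi_\Theta$ by at most $1/8$, and the resulting functions satisfy the conditions of Lemma 1. So for small $\varepsilon$, typically each $\Psi_\Theta$ varies by at most $1/2$ over the $\varepsilon$-deep configurations. Take also $\varepsilon\le\theta/(2F_+)$. Then $\Psi_\Theta(T,S)\ge3/2$, and hence $\Psi_\Theta(T,S')\ge1$. The first term in $\Psi_\Theta$ is at most $F_+$, so a maximizer for $S'$ is the required state. \eop

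\subsection{The local field is monotone in the magnetization}

The mean of a state cannot be improved by permuting its coordinates. The reason is the enhanced concentration of the free energy of many nearly orthogonal replicas, an idea of Subag \cite{SubagTAP} developed in \cite{CPS}.

\stm{Lemma 6}{For every $r>0$ there is $\theta>0$ such that typically the following holds. If $\mu$ is a $\theta$-state at a temperature $\Theta\le\Theta_0$, then $v=v(\mu)$ and $w=F(T)v$ satisfy
\begin{equation}\label{mono}
\frac1{N^2}\sum_{i,j}\Bigl((v_i-v_j)\bigl((w_i-v_i)-(w_j-v_j)\bigr)\Bigr)_-\le r ,
\end{equation}
where $(\cdot)_-$ is the negative part.}

\prf First let $f$ be a polynomial. Extend $E_f$ to $\mathbb R^N$ by the same formula. Then
\[
\mathcal F_\Theta(\mu)-E_f(v(\mu))=-\tfrac12\Tr\bigl(f(T)\Cov\mu\bigr)-\frac\Theta N\Ent\mu .
\]
Divide $[-1,1]$ into at most $3/\theta$ intervals of length at most $\theta$. Their products divide $[-1,1]^N$ into boxes. For a box $I$, let $\Psi_{I,\Theta}(T)$ be the infimum of the right side over all $\mu$ with $v(\mu)\in I$ and $\|\Cov\mu\|\le\theta$. Product measures qualify when $N\ge1/\theta$.

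For these measures $\|\Cov\mu\|_F\le\sqrt\theta$, so $\Psi_{I,\Theta}$ is $C\sqrt\theta$-Lipschitz on $\{\|T\|\le3\}$. By (\ref{conc}) it deviates from its conditional mean by more than $\theta^{1/3}$ with probability at most $2\exp(-N\theta^{-1/3}/(4C^2))$. For small $\theta$ this survives a sum over the $(3/\theta)^N$ boxes and over temperatures that are multiples of $1/N$. Rounding the temperature costs $O(1/N)$.

The conditional mean is the same for $I$ and $\pi I$, where $\pi$ is any permutation of the coordinates. So typically, for $v\in I$,
\[
\min\mathcal F_\Theta\le E_f(\pi v)+C\theta+\Psi_{\pi I,\Theta}\le E_f(\pi v)+\mathcal F_\Theta(\mu)-E_f(v)+C'\theta^{1/3}.
\]
In other words, $E_f(v)-E_f(\pi v)\le\delta_\Theta(\mu)+C'\theta^{1/3}$ whenever $\|\Cov\mu\|\le\theta$. For continuous $f$, apply this to a polynomial close to $f$ and then choose $\theta$ small. We obtain $E_f(v)-E_f(\pi v)\le r/3$ for all $\theta$-states and all $\pi$.

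Since $\|\pi v\|_2=\|v\|_2$ and $F(T)-1$ is positive semidefinite,
\[
\frac r3\ge\tfrac12\langle\pi v,(F(T)-1)\pi v\rangle-\tfrac12\langle v,(F(T)-1)v\rangle\ge\langle w-v,\pi v-v\rangle .
\]
Choose $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$ uniformly at random, and let $\pi$ exchange those pairs whose term in (\ref{mono}) is nonzero. The mean of the last inner product is at least one third of the left side of (\ref{mono}). \eop

When $r=0$, inequality (\ref{mono}) says that the differences of the points $(v_i,w_i)$ lie in the closed cone
\[
\mathcal C=\{(v,w)\in\mathbb R^2:v(w-v)\ge0\}=\{(Dw,w):w\in\mathbb R,\ 0\le D\le1\}.
\]
For a martingale this relation can be differentiated. For $K$ a power of two and $0\le p<K$, let $\Delta_p$ denote the increment of a process over $[p/K,(p+1)/K]$. The following lemma is proved in the Appendix.

\stm{Lemma 7}{Let $Y_t=(V_t,W_t)$ be a square-integrable martingale indexed by the dyadic $t\in[0,1]$. Suppose that for each $t$ the difference of any two points in the support of $Y_t$ lies in $\mathcal C$. Then for each $K$ there are $[0,1]$-valued variables $D_p$, each a continuous function of finitely many $Y_t$ with $t\le p/K$, such that
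\begin{equation}\label{sK}
s_K:=K^{-1/2}\sum_p\E|\Delta_pV-D_p\Delta_pW|\to0\qquad(K\to\infty).
\end{equation}}

\section{The shift of the global minimum}

Suppose that the proposition is false. Then for every $c>0$ its conclusion fails with probability greater than $e^{-cN}$ for infinitely many $N$. For small $c$ this event meets the intersection of any given finite family of typical events. We use only countably many typical properties: those required in Section IV, and those of Lemmas 5 and 6 with rational parameters.

We can therefore fix a deterministic sequence of matrices, with $N\to\infty$, that eventually has each of these properties and also the following one. There are $c_N\to0$, a $c_N$-deep $S_N$, and a $c_N$-state $\mu^N$ at a temperature $\Theta_N\le\Theta_0$, such that $\langle S_N,v(\mu^N)\rangle\ge q$. By (\ref{F}), $\langle S_N,F(T)v(\mu^N)\rangle\ge2$. All states below are at temperature $\Theta_N$.

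\subsection{States that follow the descent}

Fix an integer $j$. Choose a rational $\theta>0$ such that (\ref{mono}) holds with $r=1/j$ for all $2\theta$-states. Take $\varepsilon$ from Lemma 5, and choose $L\ge2^j$ with $\varepsilon_L\le\min(\varepsilon,1/j)$.

Run the descent (\ref{descent}) with $N$ large. If its output $S$ is $\varepsilon$-deep, Lemma 5 assigns to it a $\theta$-state $\mu_1$ with
\begin{equation}\label{partner}
\langle S,F(T)v(\mu_1)\rangle\ge1 .
\end{equation}
Otherwise put $\mu_1=\mu^N$, which is also a $\theta$-state.

We now define measures $\mu_t$ backwards in time, for $t$ a multiple of $1/L$, and change the law of the seeds as we go. The measure $\mu_t$ will depend on the seeds $g_l$ with $l<tL$. We write $v_t=v(\mu_t)$ and $w_t=F(T)v_t$.

The laws on $\mathbb R^2$ with second moment at most $1+F_+^2$ form a compact set in the Wasserstein distance of order one. Divide this set into finitely many Borel cells of diameter at most $1/j$. The \emph{cell at time $t$} is the one containing the empirical law of the coordinates of $(v_t,w_t)$. We maintain the property that, under the new law, the seeds before time $t$ determine the cells at all times $t'\ge t$. This is trivially true for $t=1$.

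Suppose that $\mu_{t+1/L}$ has been defined, and fix the seeds before time $t$. Condition $g_{tL}$ on the most probable list of cells at times $t'\ge t+1/L$. Then change its law again by Lemma 2, so that the covariance operator of $v_{t+1/L}$ for the normalized inner product has norm at most $\theta/L$. Let $\mu_t$ be the average of $\mu_{t+1/L}$ under the resulting law. These choices can be made measurably, by taking the directions in Lemma 2 from a countable dense set.

Denote the new law of all the seeds by $\nu$. It has three properties.

First, its density with respect to the Gaussian law is bounded by a constant independent of $N$. Hence all the conclusions of Lemma 3 hold under $\nu$, and $\E_\nu\|m_t\|_2^2$ is bounded as $N\to\infty$. In particular (\ref{partner}) holds with $\nu$-probability tending to one.

Second, every $\mu_t$ is a $2\theta$-state. Indeed, $\delta_{\Theta_N}$ is convex, and each averaging adds at most $\theta/L$ to the norm of the covariance.

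Third, let $i$ be an independent uniform coordinate. Then $Y_t=((v_t)_i,(w_t)_i)$ is a martingale with second moment at most $1+F_+^2$. The law of $Y_t$ is a mixture of empirical laws from a single cell. So it lies within $1/j$ of an empirical law that satisfies (\ref{mono}) with $r=1/j$.

Let $N\to\infty$ and then $j\to\infty$, along subsequences on which the finite-dimensional laws of $Y$ converge. All limits below are taken in this order. The bound on second moments shows that the limit $Y_t=(V_t,W_t)$ is a square-integrable martingale indexed by the dyadic times. The left side of (\ref{mono}) is a lower semicontinuous function of the law, so it vanishes for the law of each $Y_t$. Thus the limit satisfies the hypothesis of Lemma 7.

\subsection{The overlap cannot accumulate}

In this subsection expectations are taken under $\nu$. Each quantity estimated below is at most a constant times $1+\sum_t\|m_t\|_2$. It is therefore uniformly integrable in $N$, and the terms $o(1)$ of Lemma 3 can be dropped under the expectation. By (\ref{partner}) and Lemma 3,
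\begin{equation}\label{lower}
\liminf\E\langle m_1,w_1\rangle\ge1 .
\end{equation}

Fix a dyadic $\eta>0$, numbers $r,h>0$, and a power of two $K$ such that $\eta K$ is an integer. Since $w_t$ is a martingale,
\begin{equation}\label{sum}
\E\langle m_1,w_1\rangle=\sum_p\E\langle\Delta_pm,w_{p/K}\rangle+\sum_p\E\langle\Delta_pm,\Delta_pw\rangle ,
\end{equation}
and $\sum_p\E\|\Delta_pw\|_2^2\le F_+^2$. Likewise $\sum_p\E\|\Delta_pv\|_2^2\le1$.

The first sum in (\ref{sum}) tends to zero by (\ref{inc1}). In the second sum, the $2\eta K$ intervals outside $[\eta,1-\eta]$ contribute at most $F_+\sqrt{2\eta}$ in the limit, by (\ref{inc1}) and the Cauchy--Schwarz inequality.

For each remaining $p$, evaluate the function $D_p$ of Lemma 7 on the path of every coordinate. This gives a diagonal matrix, again denoted by $D_p$, that depends only on the seeds before time $p/K$. Put $J_p=D_p-F(T)^{-1}$, so that
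\[
J_p\Delta_pw=D_p\Delta_pw-\Delta_pv .
\]
Take $Q$ from Lemma 4 with parameters $A_\eta$ and $r$, and put $y_p=Q(T,D_p)\Delta_pm$. Since $J_p$ is symmetric,
\[
\langle\Delta_pm,\Delta_pw\rangle=\langle\Delta_pm-J_py_p,\Delta_pw\rangle+\langle y_p,D_p\Delta_pw-\Delta_pv\rangle .
\]
By (\ref{inc2}) and Lemma 4, $\|\Delta_pm-J_py_p\|_2\le r/\sqrt K+o(1)$. So the first terms contribute at most $rF_+$ in total.

In the second term, split $y_p$ into its coordinatewise truncation to $[-h/\sqrt K,h/\sqrt K]$ and a remainder. In the limit the truncated parts contribute at most $hs_K$. Here we use that the integrand in (\ref{sK}) is a continuous function of linear growth. By (\ref{inc3}), each remainder has norm at most $C/(h\sqrt K)+o(1)$, so the remainders contribute at most $C(1+F_+)/h$. Comparing with (\ref{lower}), we obtain
\begin{equation}
1\le F_+\bigl(\sqrt{2\eta}+r\bigr)+\frac{C(1+F_+)}{h}+hs_K ,
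\end{equation}
where $C$ depends on $\eta$ and $r$ but not on $h$ or $K$. Choose first $\eta$ and $r$ small, then $h$ large, and finally $K$ large. The right side becomes less than one. This contradiction proves the proposition.

\subsection{Conclusion of the proof}

At $\Theta=0$, the point mass at a configuration $S'$ with $E_f(S')\le\min E_f+c$ is a $c$-state. So is the point mass at $-S'$. The proposition gives part (i) of the theorem.

For part (ii), note that $G_\Theta(S')\le2^{-N}e^{N\|f(T)\|/\Theta}$. The fraction of configurations with $|\langle S,S'\rangle|\ge q$ is at most $2e^{-Nq^2/2}$. This proves (ii) for all $\Theta$ above some $\Theta_0=\Theta_0(f,q)$.

Let $\Theta\le\Theta_0$, take $c$ from the proposition, and let $S$ be $c$-deep. Suppose that the set $\{S':\langle S,S'\rangle\ge q\}$ has Gibbs weight at least $e^{-cN/(2\Theta_0)}$. Condition $G_\Theta$ on this set and apply Lemma 2. The resulting measure $\mu$ satisfies
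\[
\|\Cov\mu\|\le c,\qquad\delta_\Theta(\mu)\le c/2+O(1/N),\qquad\langle S,v(\mu)\rangle\ge q .
\]
Typically no such measure exists. The symmetry $S'\to-S'$ now gives (ii) with a smaller constant. \eop

\section{Discussion}

Let us restate the result for the double descent of \cite{KK}, where $f(\lambda)=(1-z)\lambda+z\lambda^k$ with $k\ge2$ and $0<z\le1$. Suppose that the first stage works perfectly: it returns a configuration within $o(1)$ of the minimum of $E_f$, or an exact Gibbs sample at some temperature. With probability tending to one, the second stage must then overturn $N/2-o(N)$ spins to reach the global minimum of $E_1$. This is as many as from a random start.

Taking $S'=S$ in part (i) gives a statement about energies alone. Typically no configuration is within $c$ of the optimum on both surfaces. So if a local minimum of $E_f$ survives near the old global minimum, as the estimate of \cite{KK} suggests, it lies above the new global minimum by a fixed amount per spin.

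These conclusions do not contradict the gains measured in \cite{KK}. Those were obtained at moderate $N$ with a greedy descent, which stops out of equilibrium. We have not estimated the success probability of that dynamics, and our proof gives no numerical value for $c(f,q)$. What the theorem excludes for large SK matrices is that the two surfaces share their deepest minima, even approximately.

Some condition like (B) is necessary, since an increasing linear $f$ does not move the minima. We leave open the other fractional-linear functions, functions with flat pieces, and the Edwards-Anderson matrices also tested in \cite{KK}.

\appendix*
\section{Martingales on monotone curves}

We prove Lemma 7. Let $\mathcal Y_t$ be the natural filtration of $Y$. For any process $X$ put
\[
\|X\|_K=K^{-1/2}\sum_p\E|\Delta_pX| .
\]
For a martingale, the Cauchy--Schwarz inequality gives $\|X\|_K\le(\E|X_1-X_0|^2)^{1/2}$. So the property $\|X\|_K\to0$ is preserved under mean-square limits of martingales.

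Let $\tilde Y$ be the right-continuous regularization of $Y$, with $\tilde Y_1=Y_1$. The differences $\tilde Y_t-Y_t$ at distinct dyadic times are orthogonal martingale increments, so their second moments are summable. Hence $\|\tilde Y-Y\|_K\to0$.

The standard decomposition of a square-integrable martingale \cite{DM}, and the representation of continuous martingales as Brownian integrals \cite{KS}, give on an extension of the probability space
\[
\tilde Y_t=\tilde Y_0+\int_0^t\sigma_s\,d\beta_s+Y_t^{\rm s}+Y_t^{\rm d}.
\]
Here $\beta$ is a planar Brownian motion, and $\sigma$ is a square-integrable $2\times2$ matrix process, predictable for the usual augmentation of $\mathcal Y$. The martingale $Y^{\rm s}$ is continuous, with quadratic variation singular with respect to $dt$. The martingale $Y^{\rm d}$ is purely discontinuous.

The last two terms are negligible. The martingale $Y^{\rm d}$ is a mean-square limit of martingales of integrable variation, and for these $\|\cdot\|_K=O(K^{-1/2})$. For $Y^{\rm s}$, with total quadratic variation $\langle Y^{\rm s}\rangle$, the Burkholder--Davis--Gundy inequality gives
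\[
\|Y^{\rm s}\|_K\le C\,\E\int_0^1\bigl(K\Delta_{\lfloor Kt\rfloor}\langle Y^{\rm s}\rangle\bigr)^{1/2}dt .
\]
The integrand tends to zero almost everywhere, by differentiation of a singular measure, and it is bounded in mean square. So $\|Y^{\rm s}\|_K\to0$.

Let $\sigma^{(p)}$ be the average of $\sigma$ over $[(p-1)/K,p/K]$, with $\sigma^{(0)}=0$. It is $\mathcal Y_{p/K}$-measurable, and the step process $\sigma^{(\lfloor Kt\rfloor)}$ tends to $\sigma_t$ in mean square over time and the probability space. Therefore
\begin{equation}\label{gauss}
\frac1K\sum_p\E\bigl|\sqrt K\Delta_pY-\sigma^{(p)}\sqrt K\Delta_p\beta\bigr|\to0 .
\end{equation}

For a law on $\mathbb R^2$, let $\mathcal D$ be the mean distance from $\mathcal C$ of the difference of two independent samples. This functional is $2$-Lipschitz in the Wasserstein distance of order one. By hypothesis it vanishes on the conditional law of $\sqrt K\Delta_pY$ given $\mathcal Y_{p/K}$. The conditional law of the other vector in (\ref{gauss}) is centered Gaussian, with covariance $\sigma^{(p)}\sigma^{(p)*}$. Letting $K\to\infty$, we get
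\[
\E\int_0^1\mathcal D\bigl(\mathcal N(0,\sigma_t\sigma_t^*)\bigr)\,dt=0 .
\]
So the range of $\sigma_t$ is almost everywhere a linear subspace contained in $\mathcal C$. Hence there is a predictable process $d_t\in[0,1]$ with $(1,-d_t)\,\sigma_t=0$.

Let $D_p$ be the average of $d_t$ over $[(p-1)/K,p/K]$, with $D_0=0$. Then the step process $(1,-D_p)\sigma^{(p)}$ tends to zero in mean square, and (\ref{gauss}) gives (\ref{sK}). Finally, $D_p$ is $\mathcal Y_{p/K}$-measurable. For each $K$ it can therefore be approximated arbitrarily well in mean square by a continuous $[0,1]$-valued function of finitely many $Y_t$ with $t\le p/K$. \eop

\end{document}
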